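\documentclass[smallcondensed]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\begin{document}

\title{Approximate Pattern Mining in Database Graphs Is Quasi-NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Quasi-random PCP of Quasi-polynomial Size and Its Consequences for Large Patterns, Bicliques and Dense Subgraphs}
\institute{}
\maketitle

\begin{abstract}
A database graph attaches a transaction database to every vertex of a network. Counting its frequent sequential patterns is \#P-hard, and the usual remedy is to sample and to accept an additive error in the frequencies. We show that this does not make large patterns tractable. Assume that NP has no quasi-polynomial-time algorithms. Then, even on a single edge and with any fixed additive error below $1/2$, no quasi-polynomial-time algorithm can estimate the $k$-th largest frequency for $k$ given in binary, approximately count the frequent patterns, or find a most frequent pattern with a prescribed number of items.

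The proof constructs a quasi-random PCP of quasi-polynomial size. Under the same assumption, it shows that Minimum $k$-Union cannot be approximated within $2^{(\log n)^{1/2-\zeta}}$ for any $\zeta>0$, nor Densest $k$-Subgraph within $1.07$. Under the randomized form of the assumption, Maximum Balanced Biclique cannot be approximated within $2^{(\log n)^{1-\zeta}}$. As far as we know, excluding even an approximation scheme for these three problems previously required a $2^{N^{\Omega(1)}}$ lower bound for SAT, an average-case hypothesis, or a strengthening of the Unique Games Conjecture.
\keywords{Database Graph \and Frequent Pattern Mining \and Hardness of Approximation \and Quasi-random PCP}
\end{abstract}

\section{Introduction}

In many networks a vertex carries a whole collection of records, such as the posts of a user or the topics of an article. Lei, Chu and Wang~\cite{LCW} model such a network as a \emph{database graph} and ask for the sequential patterns that occur most often along its paths. They argue that the exact problem is \#P-hard, and they propose to work on a sample in which every frequency is correct up to an additive error $\varepsilon$. Much of the literature on frequent patterns follows the same plan.

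A sample shortens the input, but it still has to be mined. Does the permission to err by $\varepsilon$ make mining any easier? A \#P-hardness proof does not say, since it depends on exact frequencies.

This question runs into a long-standing difficulty. A large frequent itemset is a large biclique between items and transactions. Equivalently, it is a large family of sets with a small union, where each set consists of the transactions that miss one item. Ordinary PCP reductions fail for such problems, because a cheating solution can spend its whole budget on a small part of the instance. Khot~\cite{Khot} overcame this with a \emph{quasi-random} PCP. His construction has size $2^{N^{\epsilon}}$, so its consequences assume that SAT needs time $2^{N^{\Omega(1)}}$.

We construct a quasi-random PCP of size $2^{(\log N)^{O(1)}}$. Let QP and BPQP denote deterministic and bounded-error randomized quasi-polynomial time. Our contributions are as follows.

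First, we settle the question above under the assumption $\mathrm{NP}\not\subseteq\mathrm{QP}$. It is hard to tell whether some pattern with more than $h$ items has frequency $1-o(1)$, or every pattern whose frequency is not $o(1)$ has only $o(h)$ items (Theorem~\ref{th:mining}). Thus the counting problem of~\cite{LCW}, and the computation of the $k$-th largest frequency for binary $k$, stay hard under any additive error below $1/2$.

Second, we give the PCP itself (Theorem~\ref{th:pcp}). It makes at most $\log^5N$ queries, and on an unsatisfiable formula these queries behave like independent ones up to an error $2^{-\log^aN}$, for any constant $a$. The bound on the number of queries does not depend on $a$. All our gaps come from this independence.

Last, we obtain quasi-NP-hardness of approximation for Minimum $k$-Union, Maximum Balanced Biclique and Densest $k$-Subgraph (Theorems~\ref{th:union}--\ref{th:dks}). The reduction for bicliques is randomized and the others are deterministic. We do not prove NP-hardness for any of these problems.

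Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:problem} defines the mining problems and states their hardness. Section~\ref{sec:pcp} builds the PCP, Section~\ref{sec:apps} applies it, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:related}

Our results connect pattern mining with the theory of PCPs.

\subsection{Pattern Mining and Sampling}

Counting frequent itemsets is \#P-hard~\cite{Gun}. Toivonen~\cite{Toi} proposed to mine a sample. Sample sizes for top-$k$ itemsets were bounded by Pietracaprina et al.~\cite{PRUV} and by Riondato and Upfal~\cite{RU}. Tzvetkov et al.~\cite{TYH} studied top-$k$ closed sequential patterns subject to a minimum length.

The known obstacles to approximate mining come from bicliques. Boley~\cite{Boley} used Khot's theorem for the largest frequent itemset, and Boley and Grosskreutz~\cite{BG} extended this to counting. Liberty et al.~\cite{LMTU} made a similar observation based on Feige and Kogan~\cite{FK}. These results inherit the assumption that SAT needs time $2^{N^{\Omega(1)}}$.

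\subsection{Bicliques, Unions and Dense Subgraphs}

Feige~\cite{F02} derived hardness for Balanced Biclique and Densest $k$-Subgraph from a hypothesis on random 3SAT. Khot~\cite{Khot} excluded approximation schemes for both, and for Minimum Bisection, unless $\mathrm{NP}\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{N^\epsilon})$. Under that stronger assumption he obtained a polynomial factor for bicliques, which is larger than ours.

Manurangsi proved still larger factors for bicliques from the Small Set Expansion Hypothesis~\cite{M18}, and almost polynomial factors for Densest $k$-Subgraph from the Exponential Time Hypothesis~\cite{M17}. The latter hypothesis has since been reported false (see~\cite{Molter}). The reported algorithms affect neither Khot's assumption nor ours. Chlamt\'a\v{c} et al.~\cite{CDM} approximate Minimum $k$-Union within a polynomial factor and show that it is optimal under an average-case conjecture.

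We follow the outline of Khot~\cite{Khot} and of Holmerin and Khot~\cite{HK}: start from the minimum distance of a code, pass to homogeneous constraints on polynomials, and finish with a low-degree test and Fourier analysis. We also use the sum-check identities of Lund et al.~\cite{LFKN}. Two ingredients are new to our knowledge. A shift identity checks a long sum with a constant number of extra points, so that the soundness error can shrink while the number of queries hardly changes. The queries then form a random dual codeword over a surface, which makes them quasi-random by one application of the Cauchy--Schwarz inequality.

\section{Problem Definition and Baseline}\label{sec:problem}

\subsection{Problem Definition}

We use the notation of~\cite{LCW}. A database graph $G$ is a directed graph in which each vertex $v$ has a database $\mathcal T_v$ of transactions. A transaction is an identifier together with a set of items from $I$. Choosing a simple path of length $l$ and one transaction at each of its vertices gives a transaction sequence $\langle T_1,\dots,T_{l+1}\rangle$. The set of all these sequences is $D_l$.

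A pattern $s=\langle X_1,\dots,X_{l+1}\rangle$ is a sequence of nonempty itemsets, and its \emph{size} is $\sum_i|X_i|$. Its frequency $f(s)$ is the fraction of $D_l$ in which $X_i\subseteq T_i$ for all $i$. Let $s_k$ be the pattern with the $k$-th largest frequency, and let $\#(\alpha)$ be the number of patterns with frequency at least $\alpha$.

Throughout, $n$ is the size of the instance under discussion, $N$ is the length of a 3-CNF formula and is assumed large, and logarithms are binary. Fix an error $\varepsilon$.

\begin{problem}[Top-$k$ threshold]\label{p1}
Given $G$, $l$ and an integer $k$ in binary, estimate $f(s_k)$ within $\varepsilon$.
\end{problem}

\begin{problem}[Approximate counting]\label{p2}
Given $G$, $l$ and $\alpha$, output a number between $\#(\alpha+\varepsilon)/R$ and $R\cdot\#(\alpha-\varepsilon)$, where $R$ is a fixed polynomial in $n$.
\end{problem}

\begin{problem}[Top pattern of a given size]\label{p3}
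Given $G$, $l$ and $h$, find a pattern of size at least $h$ whose frequency is within $\varepsilon$ of the largest among such patterns.
\end{problem}

Approximations of all frequencies within $\varepsilon/2$ determine valid answers to the three problems. Any difficulty that remains after sampling is therefore computational.

\subsection{Hardness of the Approximate Problems}

\begin{theorem}\label{th:mining}
Fix $0<\zeta<1/2$. A 3-CNF formula can be transformed, in deterministic quasi-polynomial time, into a database graph with one edge and integers $g\ge2^{(\log n)^{1/2-\zeta}}$ and $h\ge g^2$ such that the following holds for $l=1$.
\begin{enumerate}
\item If the formula is satisfiable, some pattern of size $h+1$ has frequency at least $1-1/g$, and $\#(1-1/g)\ge2^h-1$.
\item Otherwise, every pattern of frequency at least $1/g$ has size at most $h/g^2+1$, and $\#(1/g)\le2^{h/g}$.
\end{enumerate}
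\end{theorem}

The proof is given in Section~\ref{sec:mining}.

\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{QP}$, none of Problems~\ref{p1}--\ref{p3} has a deterministic quasi-polynomial-time algorithm for any fixed $\varepsilon<1/2$, even for $l=1$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.
\end{corollary}
\begin{proof}
Take $k=2^h-1$ in Problem~\ref{p1} and $\alpha=1/2$ in Problem~\ref{p2}. In Problem~\ref{p3}, ask for size $h+1$ and compute the frequency of the answer. Each output separates the two cases of Theorem~\ref{th:mining}. \qed
\end{proof}

\subsection{Baseline}

The hardness has to come from large patterns. For fixed $l$ and $k$ in unary, the top-$k$ patterns can be found exactly in polynomial time. List $D_l$, and put the $|I|^{l+1}$ patterns of size $l+1$ in a priority queue. Then repeatedly output a most frequent queued pattern and insert its unseen one-item extensions. This is correct because adding an item never raises a frequency. Hence Problem~\ref{p1} must allow exponentially large $k$, as the reduction in~\cite{LCW} also does.

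\section{A Quasi-random PCP}\label{sec:pcp}

The \emph{density} of a subset of $\Omega$ is its size divided by $|\Omega|$. A subset \emph{contains} a tuple if it contains all entries of the tuple.

\begin{theorem}\label{th:pcp}
Fix an integer $a\ge1$ and let $\lambda=\lceil\log N\rceil^a$. From a 3-CNF formula of length $N$ one can compute an integer $r$ with $\log N\le r\le\log^5N$ and then, for any integer $1\le\rho\le\lambda$, a set $\Omega$ and a multiset $\mathcal E$ of $r$-tuples over $\Omega$. The construction is deterministic and takes time $2^{O(\lambda^2\log^9N)}$. Both $|\Omega|$ and $|\mathcal E|$ are powers of two exceeding $2^{2\lambda}$. With $\mu=2^{-\rho}$, the following holds.
\begin{enumerate}
\item If the formula is satisfiable, some $S\subseteq\Omega$ of density at most $2\mu$ contains at least a fraction $\beta=\mu^{r-1}/2$ of $\mathcal E$.
\item Otherwise, all functions $\psi_1,\dots,\psi_r:\Omega\to[0,1]$ satisfy
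\[
\Bigl|\,\E_{(\omega_1,\dots,\omega_r)\in\mathcal E}\prod_{i}\psi_i(\omega_i)-\prod_i\E_{\omega\in\Omega}\psi_i(\omega)\Bigr|\le2^{-\lambda}.
\]
\end{enumerate}
\end{theorem}

We first turn the formula into a local test on polynomials. We then sample the tuples in two steps and analyze the two cases. Throughout the section,
\[
j=\lambda\lceil\log N\rceil^2,\qquad q=2^j,\qquad \F=\F_q ,
\]
and $\Tr:\F\to\F_2$ is the trace. Degree means total degree. We use the Schwartz--Zippel lemma without comment: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/q$ of its domain. We also use two published theorems.

\smallskip\noindent
\textbf{Minimum distance}~\cite{CW,AK}. Given a binary linear code and an integer $w\ge1$, it is NP-hard under deterministic reductions to distinguish minimum distance at most $w$ from minimum distance greater than $2w$.

\smallskip\noindent
\textbf{Low-degree test}~\cite{AS}; see also~\cite{HKSS}. There is a constant $c_0$ with the following property. Let $0<\gamma\le1/2$, $q\ge(Md/\gamma)^{c_0}$ and $\phi:\F^M\to\F$. Suppose that on a random line the best agreement of $\phi$ with a univariate polynomial of degree at most $d$ has expectation at least $\gamma$. Then $\phi$ agrees with a polynomial of degree at most $d$ on at least a fraction $\gamma^{c_0}$ of $\F^M$.

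\subsection{A Local Test with Small Error}

\begin{lemma}\label{lem:code}
In time $2^{O(m)}j^{O(1)}$ one can compute a $2^m\times2^{m_0}$ matrix $B$ over $\F$, where $1\le m_0\le m$ and $\log N\le m=O(\log N\log\log N)$, with the following property. If the formula is satisfiable, some nonzero vector $z$ makes at most a fraction $1/(2j)$ of the entries of $Bz$ nonzero. Otherwise every nonzero $z$ makes at least half of them nonzero.
\end{lemma}
\begin{proof}
Start with the minimum distance instance. Take a direct sum with repetition codes of length $2w+1$ so that the dimension is a power of two and at least two. Then take the $\tau$-th tensor power, where $\tau=\lceil\log(16j)\rceil$. Minimum distance is multiplicative under tensor products. So, with $W=w^\tau$ and $K=2^\tau$, the distance is at most $W$ in the satisfiable case and greater than $KW$ otherwise.

Append zero coordinates until the length $n_1$ is a power of two and at least $\max(KW,N)$. Let $C$ be the $n_1\times2^{m_0}$ generator matrix, with rows $C_i$. The distance is the same over $\F$, as one sees by expanding a message in a basis of $\F$ over $\F_2$.

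Let $b=\lceil4n_1/(KW)\rceil\le n_1$. Evaluating a random affine function over $\F_{n_1}$ at $b$ fixed points gives pairwise independent uniform indices $i_1,\dots,i_b$. Let $\theta$ be uniform in a fixed subset of $\F$ of size $4n_1$. The matrix $B$ has the row $\sum_{e=1}^b\theta^eC_{i_e}$ for each of the $2^m=4n_1^3$ outcomes.

If $Cz$ has weight at most $W$, a random entry of $Bz$ is nonzero with probability at most $bW/n_1\le5/K\le1/(2j)$. If $Cz$ has weight greater than $KW$, Chebyshev's inequality shows that all $b$ indices miss its support with probability at most $1/4$. When they do not, the entry vanishes with probability at most $b/(4n_1)\le1/4$ over $\theta$. \qed
\end{proof}

A \emph{test} consists of points $p_1,\dots,p_\kappa\in\F^M$ and a linear subspace $U\subseteq(\F^c)^\kappa$. A map $F:\F^M\to\F^c$ \emph{passes} it if $(F(p_1),\dots,F(p_\kappa))\in U$. Put
\[
M=m+m_0+j(m+1),\qquad c=m_0+3,\qquad \kappa=4m_0+5,\qquad d=3m\kappa .
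\]

\begin{lemma}\label{lem:test}
There is an efficiently computable random test, using $O(Mj)$ random bits, with the following property. If the formula is satisfiable, some nonzero polynomial map of degree at most $3m$ passes with probability at least $1/2$. Otherwise every nonzero polynomial map of degree at most $d$ passes with probability at most $2d/q$.
\end{lemma}
\begin{proof}
Write a point as $(u,x,v)$, where $u\in\F^m$, $x\in\F^{m_0}$, $v=(v_1,\dots,v_j)$ and $v_i=(\theta_i,u_i)\in\F\times\F^m$. Name the components of the map $\phi,F_0,\dots,F_{m_0},H$. Index the rows and columns of $B$ by Boolean vectors, and let $\tilde B(u,x)$ be its multilinear extension. Write $x^{i\to e}$ for $x$ with its $i$-th coordinate replaced by $e$. At one uniform point $(u,x,v)$, the test checks, for $1\le i\le m_0$, that
\begin{align}
\phi(u,x,v)&=(1-x_i)\,\phi(0,x^{i\to0},0)+x_i\,\phi(0,x^{i\to1},0),\label{e1}\\
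F_{m_0}(u,x,v)&=\tilde B(u,x)\,\phi(u,x,v),\label{e2}\\
F_{i-1}(u,x,v)&=F_i(u,x^{i\to0},0)+F_i(u,x^{i\to1},0),\label{e3}\\
H(u,x,v)&=\theta_1F_0(u_1,0,0)+H\bigl(0,0,(v_2,\dots,v_j,0)\bigr).\label{e4}
\end{align}
It also checks that $H(0,0,0)=0$. Finally it draws a fresh $v'$, with independent uniform $\theta'_i\in\F$ and $u'_i\in\{0,1\}^m$, and checks that $H(0,0,v')=0$. These are homogeneous linear conditions on the values at $\kappa$ points.

Suppose that (\ref{e1})--(\ref{e4}) are polynomial identities and $H(0,0,0)=0$. By (\ref{e1}), $\phi$ is a multilinear polynomial in $x$ alone. Let $z$ be its vector of values on $\{0,1\}^{m_0}$. By (\ref{e2}) and (\ref{e3}), $F_0$ depends on $u$ alone and equals $(Bz)_u$ at Boolean $u$. Applying (\ref{e4}) $j$ times gives
\[
H(u,x,v)=\sum_{i=1}^j\theta_iF_0(u_i).
\]
Thus $z$ determines the map, and the map is nonzero exactly when $z$ is. Conversely, every $z$ gives such a map, of degree at most $3m$.

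In the satisfiable case take $z$ from Lemma~\ref{lem:code}. All $j$ values $(Bz)_{u'_i}$ vanish with probability at least $1/2$, and then the map passes.

In the other case consider a nonzero map of degree at most $d$. If $H(0,0,0)\ne0$, it never passes. If an identity fails, the difference of its sides has degree at most $2d$, so the map passes with probability at most $2d/q$. Otherwise $z\ne0$, and the last check succeeds with probability at most $2^{-j}+1/q=2/q$. \qed
\end{proof}

\subsection{Sampling a Tuple in Two Steps}

Let
\[
\Delta=\binom{d+2}2,\qquad r=2\Delta+1,\qquad\Omega=\F^M\times(\F^c)^\rho .
\]
Then $\log N\le r=O(m^4)\le\log^5N$, and $r$ does not depend on $\rho$. Fix distinct $t_0,\dots,t_\kappa\in\F$.

\smallskip\noindent
\textbf{Step 1: a surface.} Draw a test $(p_1,\dots,p_\kappa,U)$ from Lemma~\ref{lem:test}, and independent uniform $p_0,y\in\F^M$. Let $\pi$ be the curve of degree at most $\kappa$ with $\pi(t_i)=p_i$ for $0\le i\le\kappa$, and put
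\[
\Gamma(t,\sigma)=\pi(t)+\sigma y .
\]
Let $\mathcal C$ be the linear space of polynomial maps $P:\F^2\to\F^c$ of degree at most $d$ with $(P(t_1,0),\dots,P(t_\kappa,0))\in U$.

\smallskip\noindent
\textbf{Step 2: dual codewords.} Draw independent uniform $z_1,\dots,z_r\in\F^2$. Independently for each $e=1,\dots,\rho$, draw $(\alpha_{e,1},\dots,\alpha_{e,r})\in(\F^c)^r$ uniformly subject to
\begin{equation}\label{e:dual}
\sum_{i=1}^r\langle\alpha_{e,i},P(z_i)\rangle=0\qquad\text{for all }P\in\mathcal C .
\end{equation}
Output the tuple with entries $\omega_i=(\Gamma(z_i),\alpha_{1,i},\dots,\alpha_{\rho,i})$.

\smallskip
A uniform solution of (\ref{e:dual}) is the image of a uniform vector of $(\F^c)^r$ under a linear map onto the solution space. So the procedure uses a fixed number of random bits, which is $O(Mj+rc\rho j)=O(\lambda^2\log^9N)$. The multiset $\mathcal E$ lists the outputs for all choices of these bits. This gives the claims on sizes and running time in Theorem~\ref{th:pcp}.

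For each fixed $t\notin\{t_1,\dots,t_\kappa\}$, the Lagrange coefficient of $p_0$ in $\pi(t)$ is nonzero. Hence $\Gamma(t,\cdot)$ is a \emph{random line}, by which we mean that its base point and direction are independent and uniform.

\subsection{The Satisfiable Case}

Let $F$ be the map of Lemma~\ref{lem:test}, and let
\[
S=\{(p,\alpha_1,\dots,\alpha_\rho):\ \Tr\langle\alpha_e,F(p)\rangle=0\text{ for all }e\}.
\]
Its density is at most $\mu+3m/q\le2\mu$.

With probability at least $1/2$ the map $F$ passes the test, and then $F\circ\Gamma\in\mathcal C$. Fix such an outcome of Step~1, and fix the $z_i$. For each $e$, the $r$ bits $\Tr\langle\alpha_{e,i},F(\Gamma(z_i))\rangle$ are uniform on a subspace of $\F_2^r$. By (\ref{e:dual}) they sum to zero, so they all vanish with probability at least $2^{-(r-1)}$. Different $e$ are independent. Therefore $S$ contains the tuple with probability at least $\mu^{r-1}/2$, which proves part~1 of Theorem~\ref{th:pcp}.

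\subsection{The Unsatisfiable Case}

We begin with the standard list form of the low-degree test.

\begin{lemma}\label{lem:lines}
There is a constant $c_1$ with the following property. Let $0<\eta\le1/2$ and $q\ge(Md/\eta)^{c_1}$, and assign to each $p\in\F^M$ a list of at most $1/\eta$ elements of $\F$. Then there is a set $\mathcal Q$ of at most $\eta^{-c_1}$ polynomials of degree at most $d$ such that a random line satisfies the following with probability at least $1-\eta$. Every univariate polynomial of degree at most $d$ that takes a listed value on at least a fraction $\eta$ of the line is the restriction of a member of $\mathcal Q$.
\end{lemma}
\begin{proof}
Cover the lists by at most $1/\eta$ functions, and let $\xi=\eta^2$. It suffices to treat one function $\phi$, with agreement $\xi$ and failure probability $\xi$.

Let $\gamma=\xi^2/4$ and $\vartheta=\gamma^{c_0}/2$. Let $\mathcal Q$ consist of the polynomials of degree at most $d$ with agreement at least $\vartheta$ with $\phi$. Two of them agree on at most a fraction $d/q$ of the points, so inclusion--exclusion gives $|\mathcal Q|\le2/\vartheta$.

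Define $\phi'(p)$ to be the $(d+1)$-th power of the first coordinate of $p$ wherever $\phi$ agrees with a member of $\mathcal Q$, and $\phi'(p)=\phi(p)$ elsewhere. Every polynomial of degree at most $d$ has agreement at most $\vartheta+(d+1)/q<\gamma^{c_0}$ with $\phi'$.

Suppose a polynomial on a line has agreement at least $\xi$ with $\phi$ and is not a restriction from $\mathcal Q$. Then it has agreement at least $\xi-|\mathcal Q|d/q\ge\xi/2$ with $\phi'$. If this happened on a fraction $\xi$ of the lines, the expected best agreement of $\phi'$ would be at least $\gamma$, even after discarding the direction zero. This contradicts the low-degree test. \qed
\end{proof}

From now on the formula is unsatisfiable and $\delta=2^{-\lambda}/4$.

\begin{lemma}\label{lem:surface}
Assign to each $p\in\F^M$ a list $L(p)\subseteq\F^c$ of size at most $\delta^{-3}$. With probability at least $1-\delta$ over Step~1, no nonzero $P\in\mathcal C$ satisfies $P(z)\in L(\Gamma(z))$ for at least a fraction $\delta$ of the $z\in\F^2$.
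\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lines} with $\eta=\delta^4$ to each of the $c$ coordinates of the lists. Let $\mathcal Q$ be the product of the resulting sets. It is a set of polynomial maps that does not depend on Step~1, and
\[
|\mathcal Q|\le2^{O(c\lambda)}=q^{o(1)},
\]
because $c=o(\log^2N)$.

Call $t$ \emph{bad} if the conclusion of Lemma~\ref{lem:lines} fails on $\Gamma(t,\cdot)$ for some coordinate. The expected fraction of bad $t$ is at most $c\delta^4+\kappa/q$. By Markov's inequality, this fraction exceeds $\delta/4$ with probability at most $\delta/2$. By Lemma~\ref{lem:test}, some nonzero member of $\mathcal Q$ passes the test with probability at most $2d|\mathcal Q|/q\le\delta/2$. Assume that neither event occurs.

Suppose a nonzero $P\in\mathcal C$ takes listed values on at least a fraction $\delta$ of $\F^2$. For at least a fraction $\delta/2$ of the $t$, the map $P(t,\cdot)$ does so on at least a fraction $\delta/2$ of its line. For each such $t$ that is not bad, $P(t,\cdot)=F(\Gamma(t,\cdot))$ for some $F\in\mathcal Q$.

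One $F$ therefore satisfies $P=F\circ\Gamma$ on at least a fraction $\delta/(4|\mathcal Q|)>d\kappa/q$ of $\F^2$. Both sides have degree at most $d\kappa$, so they are identical. Then $F$ is nonzero and passes the test, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:pcp}, part 2]
For each $p$, expand $\psi_i(p,\cdot)$ in additive characters:
\[
\psi_i(p,\alpha_1,\dots,\alpha_\rho)=\sum_{b\in(\F^c)^\rho}\hat\psi_{i,p}(b)\,(-1)^{\Tr\sum_e\langle\alpha_e,b_e\rangle}.
\]
Parseval's identity gives $\sum_b\hat\psi_{i,p}(b)^2\le1$. We view $P\in\mathcal C^\rho$ as a map to $(\F^c)^\rho$. For an outcome of Step~1, define
\[
\Lambda=\max_{P\in\mathcal C^\rho\setminus\{0\}}\ \E_z\bigl|\hat\psi_{r,\Gamma(z)}(P(z))\bigr|\le1 .
\]

We first show that $\E\Lambda\le3\delta$. Let $L(p)$ contain all components $b_e$ of all $b$ with $|\hat\psi_{r,p}(b)|\ge\delta$. Then $|L(p)|\le\rho\delta^{-2}\le\delta^{-3}$. If $\Lambda\ge2\delta$, the maximizing $P$ has $|\hat\psi_{r,\Gamma(z)}(P(z))|\ge\delta$ for at least a fraction $\delta$ of the $z$. Any nonzero component of $P$ takes listed values at those $z$. By Lemma~\ref{lem:surface} this has probability at most $\delta$, and the claim follows.

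Call $\Delta$ points of $\F^2$ \emph{interpolating} if no nonzero polynomial of degree at most $d$ vanishes on all of them. As long as the space of vanishing polynomials is nonzero, a new random point lowers its dimension except with probability $d/q$. So, except with probability $rd/q$, both $z_1,\dots,z_\Delta$ and $z_{\Delta+1},\dots,z_{2\Delta}$ are interpolating. Fix such points.

The characters that survive averaging over (\ref{e:dual}) are exactly those of the form $(P(z_1),\dots,P(z_r))$ with $P\in\mathcal C^\rho$, and distinct $P$ give distinct characters. Hence
\begin{equation}\label{e:fourier}
\E_\alpha\prod_{i=1}^r\psi_i(\omega_i)=\sum_{P\in\mathcal C^\rho}\ \prod_{i=1}^r\hat\psi_{i,\Gamma(z_i)}(P(z_i)).
\end{equation}
The values on either interpolating set determine $P$. The Cauchy--Schwarz inequality and Parseval's identity therefore give
\[
\sum_{P}\prod_{i=1}^{2\Delta}\bigl|\hat\psi_{i,\Gamma(z_i)}(P(z_i))\bigr|
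\le\Bigl(\prod_{i=1}^{\Delta}\sum_b\hat\psi_{i,\Gamma(z_i)}(b)^2\Bigr)^{1/2}
\Bigl(\prod_{i=\Delta+1}^{2\Delta}\sum_b\hat\psi_{i,\Gamma(z_i)}(b)^2\Bigr)^{1/2}\le1 .
\]
The last point $z_r$ is still uniform. After averaging over it, the terms with $P\ne0$ in (\ref{e:fourier}) contribute at most $\Lambda$ in absolute value.

The term $P=0$ is $\prod_i\bar\psi_i(\Gamma(z_i))$, where $\bar\psi_i(p)\in[0,1]$ is the mean of $\psi_i(p,\cdot)$. Over unconditioned $z_1,\dots,z_r$ its average is $\prod_i\E_z\bar\psi_i(\Gamma(z))$. The points of a random line are pairwise independent and uniform, so
\[
\E\,\bigl|\E_z\bar\psi_i(\Gamma(z))-\E\psi_i\bigr|\le q^{-1/2}+\kappa/q .
\]
The total error is at most $3\delta+rd/q+r(q^{-1/2}+\kappa/q)\le4\delta=2^{-\lambda}$. \qed
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Small Unions and Frequent Patterns}\label{sec:mining}

In Minimum $k$-Union we are given a list of sets and must choose $k$ of them with the smallest union.

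\begin{theorem}\label{th:union}
Fix $0<\zeta<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time algorithm approximates Minimum $k$-Union within $2^{(\log n)^{1/2-\zeta}}$.
\end{theorem}

\begin{proof}[of Theorems~\ref{th:union} and~\ref{th:mining}]
Apply Theorem~\ref{th:pcp} with an integer $a\ge20/\zeta$ and
\[
g=2^{\lfloor\lambda/(6r^2)\rfloor},\qquad \rho=6r\log g,\qquad h=\beta|\mathcal E| .
\]
Then $\mu=g^{-6r}$ and $2^{-\lambda}\le\mu^r$, and $h$ is a power of two that is at least $g^2$. The instances below have $\log n=O(\log^{2a+9}N)$, while $\log g\ge\log^{a-11}N$. Hence $g\ge2^{(\log n)^{1/2-\zeta}}$.

If the formula is satisfiable, some $h$ tuples have a union of density at most $2\mu$. Otherwise, take all $\psi_i$ to be the indicator of a set of density at most $g^3\mu$. The fraction of $\mathcal E$ that this set contains is at most
\[
g^{3r}\mu^r+\mu^r\le4g^{-3r}\beta<\beta/g^2 .
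\]
So any $h/g^2$ tuples have a union of density greater than $g^3\mu$. With $k=h$, this proves Theorem~\ref{th:union}.

For Theorem~\ref{th:mining}, create one item for each member of $\mathcal E$. Identify $\Omega$ with a finite field, and fix $J=1/(2g\mu)$ of its elements. Each of the $|\Omega|^2$ affine functions on $\Omega$ defines a transaction. This transaction contains an item if the item's tuple avoids the images of the $J$ fixed elements.

For a random transaction these images are pairwise independent and uniform. By the union bound and Chebyshev's inequality, an itemset whose tuples have a union of density $u>0$ has frequency between $1-Ju$ and $1/(Ju)$. In the satisfiable case, some $h$ items therefore have joint frequency at least $1-1/g$, and so do their $2^h-1$ nonempty subsets.

Otherwise, any $h/g^2$ items have joint frequency less than $2/g^2<1/g$. The number of itemsets of frequency at least $1/g$ is then at most
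\[
\sum_{i\le h/g^2}\binom{|\mathcal E|}i\le(eg^2/\beta)^{h/g^2}=2^{O(\lambda h/g^2)}\le2^{h/g}.
\]

Place this database at the head of a single edge. At the tail, place one transaction consisting of one new item $*$. Only patterns $\langle\{*\},X\rangle$ can have positive frequency, and such a pattern has the frequency of $X$. \qed
\end{proof}

\subsection{Balanced Bicliques}

Maximum Balanced Biclique asks for the largest $K_{b,b}$ in a bipartite graph. We amplify the gap above by a randomized graph product~\cite{BS}, as Khot~\cite{Khot} does.

\begin{theorem}\label{th:biclique}
Fix $\zeta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized quasi-polynomial-time algorithm approximates Maximum Balanced Biclique within $2^{(\log n)^{1-\zeta}}$.
\end{theorem}
\begin{proof}
We may assume $\zeta<1/2$. Take the database above, and let $n_0$ be its total number of items and transactions. Put $t=\lceil\log n_0\rceil$, $g'=g/2$ and $K=n_0(g')^t$. Independently draw $K\beta^{-t}$ uniform $t$-tuples of items and $K2^t$ uniform $t$-tuples of transactions. Join two tuples if each item of the first lies in each transaction of the second.

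In the satisfiable case, a fraction $\beta$ of the items lie together in at least half of the transactions. By Chernoff's bound, with high probability there is a balanced biclique with sides of size $K/2$.

In the other case, every biclique uses a set of items of density at most $\beta/g'$ or a set of transactions of density at most $1/(2g')$. A fixed set of either kind contains at most $n_0$ of the drawn tuples in expectation. It contains $6n_0$ or more with probability at most $2^{-6n_0}$. There are at most $2^{n_0}$ such sets, so with high probability no balanced biclique has sides of size $6n_0$.

The gap is $(g')^t/12$. Since $\lambda\le\log n=O(t\lambda)$ and $\log g'=\Omega(\lambda/r^2)$, the gap is $n^{\Omega(1/r^2)}$. Finally, $r^2\le\log^{10}N\le(\log n)^{\zeta/2}$. \qed
\end{proof}

\subsection{Dense Subgraphs}

Densest $k$-Subgraph asks for $k$ vertices that span the most edges. Our graph joins long tuples to their short subtuples, as in Alon et al.~\cite{AAMMW}. The link between fractional matchings and the first inequality below is taken from~\cite{AFHRRS}.

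\smallskip\noindent
\textbf{Feige's inequality}~\cite{F06}. If $Y_1,\dots,Y_b$ are independent and nonnegative with means at most $1$, then $\Pr[\sum_iY_i<b+1]\ge1/13$.

\smallskip\noindent
\textbf{Finner's inequality}~\cite{Finner}. Let each event $A_\iota$ depend on a subset $\iota$ of a family of independent variables. If weights $w_\iota\ge0$ satisfy $\sum_{\iota\ni p}w_\iota\le1$ for every variable $p$, then $\Pr[\bigcap_\iota A_\iota]\le\prod_\iota\Pr[A_\iota]^{w_\iota}$. Such weights form a \emph{fractional matching}.

\begin{theorem}\label{th:dks}
Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time algorithm approximates Densest $k$-Subgraph within $1.07$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:pcp} with $a=31$ and $\rho=r^3$. Let $b=2r$ and $T=100b^2$, so that $2^{-\lambda}\le\mu^{rT}$.

\emph{The graph.} A left node is an element $x\in\mathcal E^T$, viewed as a table with $T$ rows and $rT$ cells. A \emph{selector} $\iota$ is a sequence of $b$ cells in distinct rows. The number $Z$ of selectors is at least $0.995\,(rT)^b$. A right node is a pair $(\iota,y)$ with $y\in\Omega^b$. Join $x$ to the $Z$ nodes $(\iota,x_\iota)$, where $x_\iota$ lists the entries of $x$ in the cells of $\iota$.

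Replace each left node by $c_L$ copies and each right node by $c_R$ copies, joining all copies of adjacent nodes. Choose quasi-polynomial $c_L$ and $c_R$ so that
\[
k_L=c_L\beta^T|\mathcal E|^T\qquad\text{and}\qquad k_R=c_RZ(2\mu|\Omega|)^b
\]
are integers with $k_L=1000k_R$. Let $k=k_L+k_R$.

\emph{Satisfiable case.} Take $k_L$ copies of tables whose entries all lie in $S$, and all copies of right nodes with $y\in S^b$. These are at most $k$ vertices, and they span $k_LZc_R$ edges.

\emph{Unsatisfiable case.} Fix any $k$ vertices. Call a right node \emph{heavy} if at least $c_R/1000$ of its copies are chosen. There are at most $1000k/c_R$ heavy nodes. Call $\iota$ \emph{crowded} if $(\iota,y)$ is heavy for more than a fraction $(4\mu)^b$ of the $y$. Since $b$ is large, fewer than $Z/1000$ selectors are crowded.

Let $\mathcal H(x)$ be the set of uncrowded $\iota$ for which $(\iota,x_\iota)$ is heavy. Call $x$ \emph{exceptional} if $|\mathcal H(x)|>\frac{12}{13}(rT)^b$. We claim that at most a fraction $\beta^T/1000$ of the left nodes are exceptional.

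Give the cells nonnegative weights with mean at most $1/(b+1)$. By Feige's inequality, at least $1/13$ of all sequences of $b$ cells have total weight less than $1$. So if $x$ is exceptional, these weights are not a fractional cover of $\mathcal H(x)$. By linear programming duality, $\mathcal H(x)$ has a fractional matching of total weight at least $rT/(b+1)$. A basic optimal solution is supported on at most $rT$ selectors, and there are $2^{O(Tr^2\log r)}$ possible supports.

Fix a set of uncrowded selectors that supports such a matching, and consider the event that it lies in $\mathcal H(x)$. If all cells of $x$ were independent and uniform in $\Omega$, Finner's inequality would bound its probability by
\[
(4\mu)^{brT/(b+1)}\le4^{rT}\mu^{(r-1/2)T}.
\]
Now replace the rows one at a time by random members of $\mathcal E$. Each selector reads at most one cell of a row. With the other rows fixed, the indicator of the event is thus a product of $0/1$ functions of the single cells of that row. By Theorem~\ref{th:pcp}, each replacement changes the probability by at most $2^{-\lambda}\le\mu^{rT}$. Summing over the supports, the fraction of exceptional nodes is at most
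\[
2^{O(Tr^2\log r)}\mu^{(r-1/2)T}=\beta^T\,2^{O(Tr^2\log r)-Tr^3/2}\le\beta^T/1000,
\]
as claimed.

So at most $k_L/1000$ left vertices are copies of exceptional nodes, and each has degree $Zc_R$. For any other left vertex, count separately its chosen neighbours in $\mathcal H(x)$, at crowded selectors, and at nodes that are not heavy. Their number is at most
\[
Zc_R\Bigl(\frac{12}{13\cdot0.995}+0.001+0.001\Bigr)<0.93\,Zc_R .
\]
The chosen vertices span at most $(0.93\cdot1.001+0.001)k_LZc_R<0.932\,k_LZc_R$ edges. Since $1/0.932>1.07$, the two cases are separated. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, an additive error in the frequencies does not make it feasible to find or count large patterns, even in a database graph with one edge. The cause is a quasi-random PCP of quasi-polynomial size, which also weakens the assumption needed for the inapproximability of small unions, balanced bicliques and dense subgraphs. Our proofs leave open whether the reductions can run in polynomial time, whether the factor for Densest $k$-Subgraph can be made unbounded under the same assumption, and whether the method extends to Minimum Bisection.

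\end{document}
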